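# A short proof of consistency for multiple change-point detection using data depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof that the penalized Kruskal–Wallis estimator of Ramsay and Chenouri (2020) recovers the number and locations of multiple change-points. The proof consists of one weighted union bound and one least squares comparison. It shows that the location errors are bounded in probability, which improves the original rate $N^\phi$, $\phi>1/2$. The original statement is false as printed, and we correct two of its hypotheses: the penalty must be at least of order $\log N$, and neighboring segments must have different mean ranks. We show that both corrections are needed, and find the critical constant in the first. We also give a counterexample to the companion theorem on wild binary segmentation, and prove a modified version of it.

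***Keywords—*** Depth function, Multiple change-point, Penalized least squares, Consistency

## 1 Introduction

Procedures for dating a change in a sequence of observations go back to industrial quality control (Page, 1954). Their theory is most complete for changes in a univariate mean, so it is useful to reduce other problems to that one. Data depth does this for multivariate variability. When a data cloud expands, the new observations tend to be less central than the old ones, and the mean of their depth ranks falls.

Ramsay and Chenouri (2020), henceforth RC, build two algorithms on this idea. One is a form of wild binary segmentation. The other, KW-PELT, maximizes a penalized Kruskal–Wallis statistic. For $N$ observations with change-points $k_1<\dots<k_\ell$, RC state that both algorithms satisfy
$$\Pr\Big(\hat\ell=\ell,\ \max_{j\le \ell}|\hat k_j-k_j|\le\delta N^\phi\Big)\to1\qquad\text{for all }\delta>0,\ \tfrac12<\phi<1. \tag{1}$$
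Our subject is their Theorem 2, on KW-PELT. This is the algorithm they favor, and the proof of their Theorem 1, on wild binary segmentation, takes its rate from that of Theorem 2. We refer throughout to the arXiv version dated November 2021.

Neither theorem can be proved exactly as printed, because both have counterexamples. We prove the KW-PELT theorem with two corrected hypotheses and a stronger conclusion. The assumptions on the depth function and on the spacing of the change-points are unchanged. To explain what is simpler about the proof, we first review the existing arguments.

Chenouri et al. (2020) analyzed depth ranks for a single change-point, and Wang et al. (2019) used ordinary ranks for multiple change-points. RC combine moment estimates for depth ranks with a central limit theorem for exchangeable arrays. They then use auxiliary segmentations to exclude, in turn, too few, too many and misplaced estimates. Their error bounds hold for a fixed segmentation but are applied to the estimated one, which is how the logarithmic lower bound on the penalty is lost. Ramsay and Chenouri (2021) rely on the same proof for functional data.

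More is known about least squares estimation of a piecewise constant mean. Yao and Au (1989) obtained $O_p(1)$ location errors by proving consistency and then making a separate local analysis; see Fearnhead and Fryzlewicz (2024) for an exposition. Lavielle and Moulines (2000) treated penalized estimators under general noise. The work closest to ours is that of Boysen et al. (2009). They obtain the correct number of change-points and $O_p(1)$ errors for independent sub-Gaussian noise and penalties of larger order than $\log N$, using a bound of order $\log N$ on the noise in every interval. Wang et al. (2020) obtain logarithmic errors through four cases for an estimated segment. Zheng et al. (2019) split the data into regions with at most one change, and Verzelen et al. (2023) use a multiscale penalty. These last three papers also allow small jumps and close change-points, which we do not.

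Two observations shorten the argument. First, the vector of normalized depth ranks lies within Euclidean distance $O_p(1)$ of a vector with independent, bounded entries. This deals with the dependence among ranks for all segmentations at once. Second, in the union bound we charge a candidate change-point the logarithm of its distance to the nearest true one, instead of $\log N$. A single inequality then gives both the number of change-points and the $O_p(1)$ rate, with no limit theorem, auxiliary segmentation or separate local analysis. The independent entries are the population depth ranks of Liu and Singh (1993). Weighted union bounds and the comparison of a least squares fit with the true mean are standard devices. Our contribution is the choice of weights and the resulting argument.

Section 2 fixes the model, and Section 3 recalls the two algorithms. Section 4 states the results. Appendix A contains the whole proof of the main theorem. Appendix B, which that proof does not use, shows that the corrections are needed and treats wild binary segmentation.

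## 2 Preliminary material

### 2.1 Data depth functions

Write $[N]=\{1,\dots,N\}$ and $(s,e]=\{s+1,\dots,e\}$. A depth function $\mathcal D(x;F)$ measures the centrality of $x\in\mathbb R^d$ relative to a distribution $F$. For example, if $F$ has mean $m$ and covariance matrix $\Sigma$, the Mahalanobis depth of $x$ is $\{1+(x-m)^\top\Sigma^{-1}(x-m)\}^{-1}$. We use the Moore–Penrose inverse when $\Sigma$ is singular.

Let $F_{*,N}$ be the empirical distribution of $X_1,\dots,X_N$. The depth rank of $X_i$ is
$$\widehat R_i=\#\{m\in[N]:\mathcal D(X_m;F_{*,N})\le \mathcal D(X_i;F_{*,N})\}.$$

### 2.2 The data model and its relation to depth ranks

Let $0=k_0<k_1<\dots<k_{\ell+1}=N$ and $\mathbf k=\{k_1,\dots,k_\ell\}$. The observations are independent, and $X_i\sim F_j$ for $i$ in the $j$th segment $(k_{j-1},k_j]$. We suppose that $k_j/N\to\theta_j$, and set $\vartheta_j=\theta_j-\theta_{j-1}$ and $F_*=\sum_j\vartheta_jF_j$.

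For $Y_j\sim F_j$, let $H_j$ be the distribution function of $\mathcal D(Y_j;F_*)$, and define
$$H_*=\sum_j\vartheta_jH_j,\qquad p_{jm}=\int H_m\,dH_j,\qquad \mu_j=\sum_m\vartheta_mp_{jm}.$$
When the $H_j$ are continuous, $p_{jm}$ is the probability that a draw from $F_j$ is deeper than an independent draw from $F_m$. The number $\mu_j$ plays the role of the mean normalized rank in segment $j$.

## 3 The change-point algorithms

### 3.1 Wild binary segmentation

Let $I=(s,e]$ have length $n\ge2$. Compute the ranks $\widehat R_{i,I}$ from the observations in $I$ alone, breaking ties at random, and put
$$Z_I(m)=\sqrt{\frac{12}{n(n^2-1)}}\sum_{s<i\le m}\Big(\widehat R_{i,I}-\frac{n+1}2\Big),\qquad s\le m\le e.$$
Following Fryzlewicz (2014), RC draw $J_N$ intervals independently and uniformly, and start from the search range $(0,N]$. They maximize $|Z_I(m)|$ over $m$ and over the drawn intervals inside the range. If the maximum exceeds a threshold $T$, then $m$ is recorded, the range is split at $m$, and both parts are searched. Otherwise the range is abandoned.

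### 3.2 KW-PELT

A set $\mathbf x\subseteq[N-1]$ cuts $[N]$ into $|\mathbf x|+1$ intervals, which we call its blocks. Let $\overline R_B$ be the mean of $\widehat R_i$ over a block $B$. The estimate $\widehat{\mathbf k}=\{\hat k_1<\dots<\hat k_{\hat\ell}\}$ is any maximizer, over all $\mathbf x$, of
$$\frac{12}{N(N+1)}\sum_{B}|B|\,\overline R_B^{\,2}-3(N+1)-\beta_N(|\mathbf x|+1). \tag{2}$$
It is computed by the PELT algorithm of Killick et al. (2012).

## 4 Consistency of the algorithms

The first three assumptions are those of RC.

**Assumption 1.** Each $H_j$ is Lipschitz with constant $C$.

**Assumption 2.** $\mathrm E\sup_x|\mathcal D(x;F_{*,N})-\mathcal D(x;F_*)|=O(N^{-1/2})$.

**Assumption 3.** The number $\ell$ is fixed, and there is $\Delta>0$ such that $k_j-k_{j-1}\ge\Delta N$ for all $j\in[\ell+1]$.

**Assumption 4.** $\mu_j\ne\mu_{j+1}$ for all $j\in[\ell]$.

In place of Assumption 4, RC assume that $\mu_j\neq1/2$ for every $j$. The two conditions agree when $\ell=1$, since $\sum_j\vartheta_j\mu_j=1/2$. In general, it is Assumption 4 that their proof uses, at the step asserting $3\Delta(\mu_{j+1}-\mu_j)^2>0$.

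**Theorem 1.** *Suppose that Assumptions 1–4 hold, that $\beta_N\ge50\log N$ for large $N$, and that $\beta_N=o(N)$. Then, for every sequence $a_N\to\infty$, the KW-PELT estimate satisfies*
$$\Pr\Big(\hat\ell=\ell,\ \max_{j\in[\ell]}|\hat k_j-k_j|\le a_N\Big)\to1 .$$
*In particular, (1) holds.*

Theorem 1 covers the penalty $C_1\sqrt N+C_2$ that RC recommend. Their statement, however, allows every $\beta_N\to\infty$ with $\beta_N=o(N)$. The next theorem determines which of the remaining penalties work. Define
$$\psi_j(u)=\log \mathrm E\,e^{u\{H_*(\mathcal D(Y_j;F_*))-\mu_j\}},\qquad \sigma^2=\max_j\sup_{u\ne0}\frac{2\psi_j(u)}{u^2}.$$
Under Assumption 1, the variables $H_*(\mathcal D(Y_j;F_*))$ are nondegenerate and lie in $[0,1]$. Hence $0<\sigma^2\le1/4$ by Hoeffding's lemma.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and that $0<\beta_N=o(N)$. Then KW-PELT*

*(a) satisfies (1) if $\liminf\beta_N/\log N>12\sigma^2$, and in particular if $\liminf\beta_N/\log N>3$;*

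*(b) does not satisfy (1) if $\liminf\beta_N/\log N<12\sigma^2$.*

Only the case of equality is left undecided. Assumption 4 cannot be avoided either.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, that $k_j=\lfloor N\theta_j\rfloor$, and that $\beta_N$ is as in Theorem 2(a). Then, with probability tending to one, KW-PELT gives $\hat\ell=\#\{j\in[\ell]:\mu_j\ne\mu_{j+1}\}$.*

In both examples below, we use Mahalanobis depth, $\ell=2$, $k_j=\lfloor jN/3\rfloor$, and distributions that are spherically symmetric about the origin. Assumptions 1–3 are verified in Appendix B.

**Example 1.** Let $\|Y_1\|,\|Y_2\|,\|Y_3\|$ be uniform on $[2,3]$, $[1,4]$, $[5,6]$. The covariance matrices are three different multiples of the identity. Since $p_{12}=1/2$ and $p_{13}=p_{23}=1$, we have $(\mu_1,\mu_2,\mu_3)=(2/3,2/3,1/6)$. With $\beta_N=\sqrt N$, every hypothesis of RC's Theorem 2 holds. Yet $\Pr(\hat\ell=1)\to1$ by Proposition 1.

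**Example 2.** Let $\|Y_1\|,\|Y_2\|,\|Y_3\|$ be uniform on $[1,2]$, $[3,6]$, $[9,18]$. These are pure changes of scale with $p_{12}=p_{23}=1$. They meet the condition $p_{j,j+1}\ne1/2$ that RC impose for wild binary segmentation.

RC's Theorem 1 allows any $J_N\to\infty$ and $T=o(\sqrt N)$. It fails in Example 2, because the drift of the CUSUM statistic is flat between the two change-points. One remedy is to cap the lengths of the intervals, as Wang et al. (2020) do. Since depths are recomputed on each interval, we also state the assumptions for subsamples, where RC use them implicitly.

**Assumption 5.** For all $j\in[\ell]$ and $a,b\in(0,\Delta/2)$, Assumptions 1, 2 and 4 hold for the subsample indexed by $(k_j-\lceil aN\rceil,k_j+\lceil bN\rceil]$, with $(aF_j+bF_{j+1})/(a+b)$ in place of $F_*$.

**Theorem 3.** *(a) In Example 2 with $J_N=N^3$, wild binary segmentation does not satisfy (1), whatever the threshold.*

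*(b) Suppose that Assumptions 3 and 5 hold, $J_N\to\infty$, $T/\sqrt{\log N}\to\infty$ and $T=o(\sqrt N)$. If drawn intervals longer than $\Delta N$ are discarded, then wild binary segmentation satisfies (1).*

## Appendix A: Proofs

We use two classical facts.

* **Hoeffding's inequality** (Hoeffding, 1963). Let $W_1,\dots,W_n$ take values in an interval of length $b$. If they are independent, or are sampled without replacement from a finite population, then $\Pr(|\sum_i(W_i-\mathrm EW_i)|>b\sqrt{nx})\le2e^{-2x}$ for $x>0$.
* **The DKW bound** (Dvoretzky et al., 1956). The empirical distribution function of $n$ i.i.d. real variables is within $O_p(n^{-1/2})$ of the true one in supremum norm.

Put $D_i=\mathcal D(X_i;F_*)$ and $\bar H=N^{-1}\sum_j(k_j-k_{j-1})H_j$. Define vectors in $\mathbb R^N$ by
$$y_i=\widehat R_i/N,\qquad U_i=\bar H(D_i),\qquad f_i=\mathrm EU_i,\qquad \xi_i=U_i-f_i .$$
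The $U_i$ are independent and lie in $[0,1]$. On segment $j$, the vector $f$ has the constant value $N^{-1}\sum_m(k_m-k_{m-1})p_{jm}$, which tends to $\mu_j$.

For $\mathbf x\subseteq[N-1]$, let $P_{\mathbf x}$ be the orthogonal projection onto the vectors that are constant on each block of $\mathbf x\cup\mathbf k$. Give each $t\in\{0,\dots,N\}$ the weight
$$w(t)=\log\Big(1+\min_{0\le j\le\ell+1}|t-k_j|\Big)\le\log N .$$

**Lemma 1.** *Under Assumptions 1–3, there are random variables $0\le K_N=O_p(1)$ such that, with $c=4$,*
$$\|P_{\mathbf x}(y-f)\|^2\le K_N+\sum_{t\in\mathbf x}\big(c\,w(t)+K_N\big)\qquad\text{for all }\mathbf x\subseteq[N-1]. \tag{3}$$

*Proof.* Let $\eta=\max_i|\mathcal D(X_i;F_{*,N})-D_i|$, and let $G$ be the empirical distribution function of $D_1,\dots,D_N$. By the definition of the ranks,
$$\#\{m:D_m<D_i-2\eta\}\le\widehat R_i\le\#\{m:D_m\le D_i+2\eta\}.$$
Since $\bar H$ is Lipschitz with constant $C$, it follows that
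$$\max_i|y_i-U_i|\le\|G-\bar H\|_\infty+2C\eta=O_p(N^{-1/2}). \tag{4}$$
The last step uses Assumption 2 and the DKW bound on each segment. Thus $\|y-U\|^2=O_p(1)$.

For $0\le s<e\le N$, put $S(s,e)=(\sum_{s<i\le e}\xi_i)^2/(e-s)$. Let $M\ge0$ be the smallest number such that $S(s,e)\le w(s)+w(e)+M$ for all $s<e$. Hoeffding's inequality and a union bound give, for $x>0$,
$$\Pr(M>x)\le2e^{-2x}\Big(\sum_{t=0}^Ne^{-2w(t)}\Big)^2\le2e^{-2x}\Big((\ell+2)\sum_{z\in\mathbb Z}\frac1{(1+|z|)^2}\Big)^2 .$$
The right side does not depend on $N$, so $M=O_p(1)$.

Now $\|P_{\mathbf x}\xi\|^2$ is the sum of $S(s,e)$ over the blocks $(s,e]$ of $\mathbf x\cup\mathbf k$. There are at most $|\mathbf x|+\ell+1$ blocks, each point bounds at most two of them, and $w(k_j)=0$. Hence
$$\|P_{\mathbf x}\xi\|^2\le2\sum_{t\in\mathbf x}w(t)+(|\mathbf x|+\ell+1)M .$$
Since $\|P_{\mathbf x}(y-f)\|^2\le2\|P_{\mathbf x}\xi\|^2+2\|y-U\|^2$, we may take $K_N=2(\ell+1)M+2\|y-U\|^2$. ∎

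*Proof of Theorem 1.* Put $\gamma=\beta_N(N+1)/(12N)$, and write $\bar y_B$ for the mean of $y$ over $B$. Because $\sum_B|B|\bar y_B^2=\|y\|^2-\sum_B\sum_{i\in B}(y_i-\bar y_B)^2$, maximizing (2) is the same as minimizing
$$\sum_B\sum_{i\in B}(y_i-\bar y_B)^2+\gamma|\mathbf x| . \tag{5}$$
We have $\gamma=o(N)$ and $\liminf\gamma/\log N>c$. Fix $b>1$ and $\epsilon>0$ such that $\gamma\ge(bc+2\epsilon)\log N$ for large $N$. We work on the event $bK_N\le\epsilon\log N$, whose probability tends to one.

Let $g$ be the vector of block means of $y$ for $\widehat{\mathbf k}$, and let $h=g-f$. Since $f$ is constant on the blocks of $\mathbf k$, optimality gives $\|y-g\|^2+\gamma\hat\ell\le\|y-f\|^2+\gamma\ell$. Expanding the square and using $P_{\widehat{\mathbf k}}h=h$, we obtain
$$\|h\|^2+\gamma(\hat\ell-\ell)\le2\langle P_{\widehat{\mathbf k}}(y-f),h\rangle\le b^{-1}\|h\|^2+b\|P_{\widehat{\mathbf k}}(y-f)\|^2 . \tag{6}$$

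Let $L=\lfloor\Delta N/2\rfloor$. For $j\in[\ell]$, let $r_j$ be the smaller of $L$ and the distance from $k_j$ to $\widehat{\mathbf k}$, with $r_j=L$ if $\widehat{\mathbf k}$ is empty. The windows $(k_j-r_j,k_j+r_j]$ are disjoint, and $g$ is constant on each. On the $j$th window, $f$ takes two values, $r_j$ times each. By Assumption 4, these values differ by at least a constant $\kappa>0$ for large $N$. Therefore $\|h\|^2\ge\frac12\kappa^2\sum_jr_j$. With $a=(1-b^{-1})\kappa^2/2$, inequalities (3) and (6) give
$$a\sum_{j=1}^\ell r_j+\gamma(\hat\ell-\ell)\le bK_N+\sum_{t\in\widehat{\mathbf k}}b\big(c\,w(t)+K_N\big). \tag{7}$$

Each term of the last sum is at most $\gamma-\epsilon\log N$, and $bK_N\le\gamma$. So (7) implies $a\sum_jr_j\le(\ell+1)\gamma=o(N)$. For large $N$, every $r_j$ is therefore less than $L$. This means that $\widehat{\mathbf k}$ contains points $t_1<\dots<t_\ell$ with $|t_j-k_j|=r_j$. In particular, $\hat\ell\ge\ell$.

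For these $\ell$ points, $bc\,w(t_j)\le bc\log(1+r_j)\le ar_j/2+A$, where the constant $A$ depends only on $a$ and $bc$. For the other $\hat\ell-\ell$ points, we keep the bound $\gamma-\epsilon\log N$. Then (7) becomes
$$\frac a2\sum_{j=1}^\ell r_j+(\hat\ell-\ell)\,\epsilon\log N\le\ell A+(\ell+1)bK_N . \tag{8}$$
Both terms on the left are nonnegative, and the right side is $O_p(1)$. Hence $\hat\ell=\ell$ with probability tending to one. In that case $\hat k_j=t_j$, and $\sum_j|\hat k_j-k_j|=\sum_jr_j=O_p(1)$. ∎

## Appendix B: Additional proofs

*Proof of Theorem 2(a).* Choose $q>1$ with $12q^4\sigma^2<\liminf\beta_N/\log N$. We prove (3) with $c=q^4\sigma^2$ and $K_N=O_p(\log\log N)$. The derivation of (8) then applies unchanged. It gives $\Pr(\hat\ell=\ell)\to1$ and errors of order $O_p(\log\log N)$, which implies (1).

On segment $j$, the variable $\xi_i$ is $H_*(D_i)-\mu_j$ plus a centered variable whose range has length at most $2\|\bar H-H_*\|_\infty=o(1)$. Hoeffding's lemma states that a centered variable $W$ with range of length $\rho$ satisfies $\mathrm Ee^{uW}\le e^{\rho^2u^2/8}$. Combining this with Hölder's inequality, with exponent $\sqrt q$ on the first part, we get $\mathrm Ee^{u\xi_i}\le e^{q\sigma^2u^2/2}$ for all $u$ and $i$, once $N$ is large.

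Let $S_+(t)=\max_{e>t}S(t,e)$ and $S_-(t)=\max_{s<t}S(s,t)$, where an empty maximum is zero. Doob's maximal inequality, applied to the exponentiated partial sums, gives for each integer $m\ge0$
$$\Pr\Big(\max_{q^m\le e-t<q^{m+1}}S(t,e)>x\Big)\le2\exp\Big(-\frac{xq^m}{2q\sigma^2q^{m+1}}\Big)=2e^{-x/(2q^2\sigma^2)} .$$
There are $O(\log N)$ relevant values of $m$, and the same bound holds to the left of $t$. Put $v=q^3\sigma^2$. Integrating the tail gives $\mathrm Ee^{S_\pm(t)/(2v)}=O(\log N)$, uniformly in $t$. Since $S_-(t)$ and $S_+(t)$ are independent and $\sum_te^{-w(t)}=O(\log N)$,
$$\mathrm E\sum_{t=0}^N\exp\Big(\frac{S_-(t)+S_+(t)}{2v}-w(t)\Big)=O(\log^3N).$$
By Markov's inequality, $S_-(t)+S_+(t)\le2v(w(t)+M')$ for all $t$, where $0\le M'=O_p(\log\log N)$.

Each block satisfies $S(s,e)\le\frac12\{S_+(s)+S_-(e)\}$. Summing over the blocks gives
$$\|P_{\mathbf x}\xi\|^2\le v\sum_{t\in\mathbf x}w(t)+(|\mathbf x|+\ell+2)vM' .$$
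Finally, $\|P_{\mathbf x}(y-f)\|^2\le q\|P_{\mathbf x}\xi\|^2+\frac q{q-1}\|y-U\|^2$, which yields (3). ∎

*Proof of Theorem 2(b).* We find a short unusual run, as in Erdős and Rényi (1970), and cut it out, as in Lemma A.3(ii) of Boysen et al. (2009).

Pass to a subsequence on which $\gamma\le c\log N$, where now $0<c<\sigma^2$. Choose $j$ and $u$ with $\psi_j(u)>cu^2/2$, and put $z=\psi_j'(u)$. By convexity,
$$0\le\psi_j^*(z):=\sup_\lambda\{\lambda z-\psi_j(\lambda)\}=uz-\psi_j(u)<uz-\frac{cu^2}2\le\frac{z^2}{2c}.$$
We can therefore fix $A>0$ and $0<\epsilon<|z|$ such that $A\psi_j^*(z)<1$ and $A(|z|-\epsilon)^2>2c$. Let $n=\lceil A\log N\rceil$.

Consider the mean of $H_*(D_i)-\mu_j$ over $n$ indices in segment $j$. By Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3), it lies in $(z-\epsilon,z+\epsilon)$ with probability at least $e^{-n(\psi_j^*(z)+o(1))}=N^{-A\psi_j^*(z)+o(1)}$. The middle third of the segment contains of order $N/\log N$ disjoint windows of length $n$. By independence, with probability tending to one, some such window $W$ has its mean in this interval. By (4), we then have $|\bar y_W-\mu_j|\ge|z|-\epsilon-o_p(1)$.

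On the event in (1), $W$ lies inside the estimated block $B=(\hat k_{j-1},\hat k_j]$, where $\hat k_0=0$ and $\hat k_{\ell+1}=N$. This block differs from segment $j$ by $o(N)$ indices, so $\bar y_B=\mu_j+o_p(1)$ by (4) and the law of large numbers. Cutting at both ends of $W$ increases the penalty in (5) by $2\gamma\le2c\log N$. It reduces the sum of squares by at least
$$n(\bar y_W-\bar y_B)^2\ge\{A(|z|-\epsilon)^2-o_p(1)\}\log N .$$
With probability tending to one, this exceeds $2\gamma$, contradicting optimality. So the probability in (1) tends to zero along the subsequence. ∎

*Proof of Proposition 1.* Here $\|\bar H-H_*\|_\infty=O(1/N)$, so (4) also holds with $U_i=H_*(D_i)$. With this choice, $f=\mu_j$ on segment $j$, and the jump set of $f$ is $\mathbf k'=\{k_j:\mu_j\ne\mu_{j+1}\}$. After (4), the proofs of Theorems 1 and 2(a) use the independence of the $\xi_i$ and bounds on their tails, but never that they are identically distributed between jumps of $f$. They therefore apply with $\mathbf k'$ in place of $\mathbf k$. ∎

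*Verification of the examples.* Assumption 3 is clear. The population depth is $(1+\|x\|^2/s^2)^{-1}$ for some $s>0$. As a function of $\|x\|\in[1,18]$, it has a negative derivative bounded away from zero. The radii have bounded densities, so Assumption 1 holds.

Near $(m,\Sigma)=(0,s^2I)$, the derivatives of the Mahalanobis depth in $m$ and $\Sigma$ are bounded uniformly in $x$. Also, the depth always lies in $[0,1]$. The supremum in Assumption 2 is thus at most a constant times $\|\hat m\|+\|\widehat\Sigma-s^2I\|$, where $\hat m$ and $\widehat\Sigma$ are the sample mean and covariance matrix. This has expectation $O(N^{-1/2})$, because the data are bounded and the segment proportions are within $O(1/N)$ of their limits. ∎

We turn to Theorem 3. Let $I=(s,e]$ have length $n\ge2$, and put $u=m-s$ and $v=e-m$. A sum of $u$ distinct elements of $[n]$ differs from $u(n+1)/2$ by at most $uv/2$. Hence
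$$|Z_I(m)|\le\frac{\sqrt3\,uv}{\sqrt{n(n^2-1)}}\le\frac{2uv}{n^{3/2}}\le\min\Big(\frac{\sqrt n}2,\,2\sqrt u,\,2\sqrt v\Big). \tag{9}$$
The *knots* of $I$ are $s$, $e$ and the true change-points strictly between them. Let $\widetilde Z_I$ be the linear interpolant of $Z_I$ at its knots. Note that $Z_I(s)=Z_I(e)=0$.

**Lemma 2.** *With probability at least $1-2/N$, for all $I$ and $m$,*
$$|Z_I(m)-\widetilde Z_I(m)|\le5\sqrt{(r\log N)/n},$$
*where $r$ is the distance from $m$ to the nearest knot of $I$.*

*Proof.* The observations between consecutive knots are i.i.d. Given the set of their ranks, these ranks therefore appear in uniformly random order. Up to sign and the factor $\sqrt{12/(n(n^2-1))}$, the difference in the lemma is a centered sum of $r$ of them, sampled without replacement. By Hoeffding's inequality, this sum exceeds $(n-1)\sqrt{2r\log N}$ in absolute value with probability at most $2N^{-4}$. There are at most $N^3$ pairs $(I,m)$. ∎

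*Proof of Theorem 3(a).* Take $N$ divisible by three, and put $z_N=\frac29\sqrt{3N}$. The function $uv/(u+v)^{3/2}$ is homogeneous of degree $1/2$, so its maximum over $0<u\le N/3$, $0<v\le2N/3$ lies on the edge $u=N/3$ or the edge $v=2N/3$. It increases in $u$ when $u\le2v$, and in $v$ when $v\le2u$. The maximum is therefore at the corner, and equals $z_N/\sqrt3$.

By (9), if $n\ge N/4$, then $|Z_I|\le z_N+o(1)$ at the knot $k_1$, and by symmetry at $k_2$. Thus $|\widetilde Z_I|\le z_N+o(1)$ everywhere. If $n<N/4$, then $|Z_I|\le\sqrt N/4<z_N$. A point of $I$ within $\delta N^\phi$ of $k_1$ or $k_2$ is also that close to a knot of $I$. By Lemma 2, there is a deterministic $\epsilon_N\to0$ such that, with probability tending to one,
$$|Z_I(m)|\le z_N+\epsilon_N\quad\text{for all }I\text{ and all }m\text{ within }\delta N^\phi\text{ of }k_1\text{ or }k_2 .$$

Now take $I=(0,N]$, which is drawn with probability tending to one. The three segments have separated depths. By Assumption 2, with probability tending to one they receive the top, middle and bottom thirds of the ranks. On this event $Z_I(k_1)\ge z_N$. Conditionally on it, the middle ranks have mean $(N+1)/2$ and are in uniformly random order.

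By Theorem 24.1 of Billingsley (1968), the partial sum process of randomly permuted numbers with sum zero, sum of squares one and largest absolute value tending to zero converges to a Brownian bridge. Consequently $\max_{k_1\le m\le k_2}\{Z_I(m)-Z_I(k_1)\}$ converges in distribution to $3^{-3/2}$ times the maximum of a Brownian bridge, which is almost surely positive.

With probability tending to one, the first maximizer found by the algorithm is therefore farther than $\delta N^\phi$ from both change-points. Either it is recorded or $\hat\ell=0$. In both cases the event in (1) fails. ∎

*Proof of Theorem 3(b).* Let $L=\lfloor\Delta N/2\rfloor$. For each $j$, with probability tending to one, some drawn interval $(s,e]$ has $k_j-s\in[L]$ and $e-k_j\in[L]$. Let $I_j$ be the first such interval; it is not discarded. Up to a total variation error of $o(1)$, it is distributed as $(k_j-\lceil aN\rceil,k_j+\lceil bN\rceil]$, with $a$ and $b$ independent and uniform on $(0,\Delta/2)$.

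Given $a$ and $b$, apply (4) and the law of large numbers to this subsample. They show that $Z_{I_j}(k_j)/\sqrt N$ converges in probability to $a\sqrt{12/(a+b)}\,(\mu'-\frac12)$, where $\mu'$ is the limiting mean rank of the left part. Assumption 5 gives $\mu'\ne1/2$. So for each $\epsilon>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\epsilon$, the bound of Lemma 2 holds and $|Z_{I_j}(k_j)|\ge c\sqrt N>T$ for all $j$. We work on this event, and put $\rho=7c^{-4}\log N$.

A retained interval $I$ has at most one interior knot. We need two facts.

(i) Suppose that $I$ has no interior knot, or has one within $\rho$ of an end. Then (9) and Lemma 2 give $\max|Z_I|\le2\sqrt\rho+5\sqrt{\log N}<T$ for large $N$.

(ii) Suppose that $m$ maximizes $|Z_I|$ and that $|Z_I(m)|\ge c\sqrt N$. Then $I$ has an interior knot $k$ by (i), and $n\ge4c^2N$ by (9). Put $r=|m-k|$. Since $\widetilde Z_I$ is a tent function with its peak at $k$,
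$$|Z_I(m)|\le(1-r/N)|Z_I(k)|+5\sqrt{(r\log N)/n}.$$
As $|Z_I(k)|\le|Z_I(m)|$, this gives $cr/\sqrt N\le5\sqrt{(r\log N)/n}$, and so $r\le\rho$.

Assume inductively that the splits made so far lie within $\rho$ of distinct change-points, which we call found. If an interval inside a current search range has a found interior knot, that knot is within $\rho$ of an end. By (i), only intervals with an unfound interior knot can exceed $T$, and a range with no unfound change-point is abandoned.

A range containing an unfound $k_j$ contains $I_j$, since every split is at least $\Delta N-\rho>L$ from $k_j$. Such a range is therefore split, and by (ii) the split lies within $\rho$ of an unfound change-point. The algorithm thus ends with exactly $\ell$ estimates, each with error at most $\rho$. Since $\rho=O(\log N)$ and $\epsilon$ is arbitrary, (1) follows. ∎
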